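# A Reparametrized Categorical Compact Genetic Algorithm Optimizes KVal in $O(DK\ln K\ln(DK))$ Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

The categorical compact genetic algorithm (ccGA) takes stochastic natural gradient steps with the category probabilities as coordinates. On the linear function KVal with $D$ dimensions and $K$ categories, the analysis of Hamano et al. gives the runtime $O(D^2K^2\ln^2K\ln(DK))$. We take the same natural gradient step in other coordinates, which depend only on $D$ and $K$, and round probabilities below the learning rate to zero. With a suitable learning rate, the runtime on KVal becomes $O(DK\ln K\ln(DK))$ with high probability. This is optimal up to logarithmic factors among ranking-based algorithms that treat the categories symmetrically. With a smaller learning rate, the same algorithm optimizes every linear function with a unique optimum in $O(D^{3/2}K^2\ln^2(DK))$ iterations with high probability. For $K=2$, we show that the exponent $3/2$ is optimal among the symmetric dimension-wise parametrizations of curvature $D^{o(1)}$, provided that the learning rate is small relative to the inverse of the curvature bound.

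## 1 Introduction

Information geometric optimization (IGO) derives search algorithms from the natural gradient on a family of probability distributions (Ollivier et al., 2017). With two samples per iteration, the Bernoulli distributions yield the compact genetic algorithm (cGA), and the categorical distributions yield ccGA (Hamano et al., 2024).

The natural gradient does not depend on the parametrization. A step with learning rate $\eta$ does, but only in its second-order term. It is therefore tempting to regard the runtime of ccGA as a property of the natural gradient and the objective function. We show that the second-order term can change the polynomial order of the runtime, and we bound how much can be gained from it.

### 1.1 Runtime Analysis of cGA and ccGA

Droste (2006) proved the bound $O(D/\eta)$ for cGA on linear functions when $\eta^{-1}$ is slightly superlinear in $D$. Witt (2018) showed that cGA without borders needs $\Omega(D^2)$ iterations on BinVal. The cause is genetic drift: the dimensions of small weight wait for a selection signal, and meanwhile they may converge to the wrong value.

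Hamano et al. (2024) studied categorical OneMax (COM) and KVal, the categorical version of BinVal. For polynomially bounded $\eta^{-1}$, they proved the following tail bounds.

- On COM, the runtime is $O(\sqrt D\ln(DK)/\eta)$ when $\eta^{-1}=\Omega(\sqrt DK\ln(DK))$.
- On KVal, the runtime is $\Theta(D\ln K/\eta)$ when $\eta^{-1}=\Omega(DK^2\ln K\ln(DK))$.

They left the most efficient learning rates and arbitrary linear functions open. Adak and Witt (2025) removed a logarithmic factor on COM, and Krejca and Witt (2026) improved the analysis of the sum of the category indices. We know of no published improvement on KVal.

Several ways of handling genetic drift are known in the binary domain. Friedrich et al. (2016) add a bias toward the uniform distribution, which is the idea closest to ours. Doerr and Krejca (2020) showed that this algorithm is inefficient on OneMax. They also obtained $O(D\ln D)$ on both OneMax and BinVal by storing sample histories and testing them for significance. Florescu et al. (2024) obtained a quasi-linear runtime on Dynamic BinVal with modified borders. Our algorithm has no history, no border and no added bias term. Its restoring force comes from the coordinates.

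### 1.2 Contributions

We consider the coordinates $g(\theta_{d,k})-g(\theta_{d,l})$ for an increasing *link* $g$, and call the resulting algorithm $g$-ccGA. The identity link gives ccGA. We construct an explicit link $g_\beta$ with $\beta=\Theta(\ln(DK))$ and prove the following statements, each of which holds with high probability.

- On KVal, $g_\beta$-ccGA has runtime at most $13D\ln K/\eta$ already for $\eta^{-1}=\Theta(K\ln(DK))$ (Theorem 1). The resulting bound is smaller than that of Hamano et al. by a factor of order $DK\ln K$.
- Every ranking-based algorithm that is invariant under permutations of the categories needs $\Omega(DK)$ samples on KVal (Theorem 2).
- With $\eta^{-1}=\Theta(\sqrt DK\ln(DK))$, $g_\beta$-ccGA optimizes every linear function with a unique optimum in $O(D^{3/2}K^2\ln^2(DK))$ iterations. It also retains the bound of Hamano et al. on COM (Theorem 3).
- For $K=2$, one linear function requires $\Omega((D/L)^{3/2})$ iterations for every link of curvature at most $L$ and every $\eta\le1/(500L)$, where $2\le L\le D^{1/3}$ (Theorem 4).

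Thus, in the binary domain, a change of parametrization lowers the worst-case exponent on linear functions from $2$ to $3/2$. Under the assumptions of Theorem 4, links of curvature $D^{o(1)}$ cannot lower it further.

### 1.3 Organization of Paper

Section 2 defines the algorithm, and Section 3 analyzes a single update and the genetic drift. Sections 4 and 5 give upper and lower tail bounds on KVal and on general linear functions. Section 6 concludes. The appendix states a martingale inequality used in Section 5.

## 2 Reparametrized ccGA

Let $D,K\ge2$. A solution $x$ consists of $D$ one-hot vectors $x_d\in\{0,1\}^K$. We maximize linear functions with a unique optimum $x^*$. After relabeling the categories, these have the form
$$f(x)=f(x^*)-\sum_{d,k}a_{d,k}x_{d,k},\qquad a_{d,1}=0,\quad a_{d,k}>0\ \ (k\ge2).$$
We call $a_{d,k}$ a *gap*. COM has $a_{d,k}=1$ for $k\ge2$, and KVal has $a_{d,k}=(k-1)K^{D-d}$.

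A *link* is a continuously differentiable bijection $g:\mathbb R\to\mathbb R$ with $g'>0$. It has *curvature at most $L$* if $\ln g'$ is $L$-Lipschitz.

Let $0<\eta\le1/K$ and $\theta^{(0)}_{d,k}=1/K$. A category is *active* if its probability is positive. Iteration $t=0,1,\dots$ of $g$-ccGA has three steps.

1. Draw $x,x'$ independently from the product distribution $P_\theta$ with marginals $\theta=\theta^{(t)}$. Put $v=x-x'$ if $f(x)\ge f(x')$, and $v=x'-x$ otherwise.
2. For the active categories of each dimension $d$, define $\tilde\theta_{d,k}$ by
$$g(\tilde\theta_{d,k})=g(\theta_{d,k})+\eta\,g'(\theta_{d,k})\,v_{d,k}-\nu_d,\tag{1}$$
where $\nu_d$ is the unique number that makes them sum to one.
3. Replace the entries below $\eta$ by zero and renormalize each dimension. The result is $\theta^{(t+1)}$.

The runtime $T_{\rm Hit}$ is the first $t$ with $x^*\in\{x,x'\}$.

The vector $v$ is the natural gradient estimate used by ccGA. Fix an active category $l$ and take the coordinates $g(\theta_{d,k})-g(\theta_{d,l})$. In them, the same tangent vector has the components $g'(\theta_{d,k})v_{d,k}-g'(\theta_{d,l})v_{d,l}$. Hence (1) is exactly the natural gradient step in these coordinates. If $g$ is the identity and $(\eta K)^{-1}\in\mathbb N$, as Hamano et al. assume, then $\nu_d=0$, Step 3 has no effect, and we recover ccGA.

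Our link is
$$g_\beta(p)=\begin{cases}\ln(2Kp)&\text{if }p\ge\frac1{2K},\\[2pt] \bigl(1-e^{\beta(1-2Kp)}\bigr)/\beta&\text{if }p<\frac1{2K}.\end{cases}$$
It gives the usual softmax coordinates above $1/(2K)$ and stretches the region below exponentially. It is concave, and for $\beta\ge1$ it has curvature at most $L=2K\beta$. Whenever we use $g_\beta$, we write $M=DK/\eta$ and $\varepsilon=2K\beta\eta$, and assume
$$\beta\ge16\ln M,\qquad\varepsilon\le1/250.\tag{A}$$
This implies $\beta\ge20$, $\varepsilon\ge40K\eta$ and $M\ge80000$.

## 3 Lemmas Related to a Single Update

One-step expectations are conditional on all earlier iterations. When a dimension is fixed, we omit its index. We write $\theta^+$ for the next parameter and $\Delta$ for a one-step increment.

**Lemma 1.** *Consider $g_\beta$-ccGA under (A) and a dimension $d$ with $\theta_1\ge1/(4K)$. Let $I=\mathbf 1_{\{x_d\ne x'_d\}}$ and*
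$$\zeta=\eta v_1/\theta_1-4\varepsilon\eta I,\qquad\omega=\eta|v_1|/\theta_1+4\varepsilon\eta I.$$
*Then $0\le\nu\le4\varepsilon\eta I$, and for every active $k$,*
$$0\le\tilde\theta_k\le\theta_k+\eta v_k+\varepsilon\eta|v_k|,\qquad\theta_1^+\ge\tilde\theta_1\ge\theta_1(1+\zeta),\qquad\frac{\theta_k^+}{\theta_1^+}\le\frac{\tilde\theta_k}{\tilde\theta_1}.$$
*Moreover, $|\zeta|\le\omega\le5K\eta\le\varepsilon/8$, and*
$$\mathbb E\zeta\ge\frac{\eta\,\mathbb Ev_1}{\theta_1}-8\varepsilon\eta(1-\theta_1),\qquad\mathbb E\omega^2\le17K\eta^2(1-\theta_1)\le\varepsilon\eta(1-\theta_1).$$

*Proof.* The statements on the size and the moments of $\zeta$ and $\omega$ follow from $\theta_1\ge1/(4K)$, $\mathbb E|v_1|=2\theta_1(1-\theta_1)$ and $\mathbb EI\le2(1-\theta_1)$.

Nothing changes if $I=0$, so let $I=1$. Write $g=g_\beta$, and define $\hat\theta_k$ by (1) with $\nu=0$. The curvature bound gives
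$$\ln(1+\varepsilon)/L\le|\hat\theta_k-\theta_k|\le-\ln(1-\varepsilon)/L\qquad\text{if }v_k\ne0.\tag{2}$$
Together with the concavity of $g$, this shows
$$\theta_k+\eta v_k\le\hat\theta_k\le\theta_k+\eta v_k+\varepsilon\eta|v_k|.$$
Hence $1\le\sum_k\hat\theta_k\le1+2\varepsilon\eta$, so $\nu\ge0$ and $\tilde\theta_k\le\hat\theta_k$. The entries with $\tilde\theta_k\ge1/(2K)$ sum to at least $1/2$, and they satisfy $\hat\theta_k=e^\nu\tilde\theta_k$. Therefore $(e^\nu-1)/2\le2\varepsilon\eta$, which bounds $\nu$.

Next, assume inductively that all active entries are at least $\eta$. Since $g-\eta g'$ is increasing,
$$g(\tilde\theta_k)+\nu-g(0)\ge g(\eta)-\eta g'(\eta)-g(0)=\frac{e^{\beta-\varepsilon}}{\beta}(e^\varepsilon-1-\varepsilon)\ge\varepsilon^2\ge\nu.$$
Thus $\tilde\theta_k\ge0$. Consequently, Step 3 multiplies the surviving entries by a common factor of at least one, which also completes the induction.

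Finally, $1/g'(p)\le p$ on $[1/(4K),1]$, because $e^{-\beta(1-y)}\le y$ on $[1/2,1]$. Concavity now gives
$$\tilde\theta_1\ge\theta_1+\eta v_1-\nu/g'(\theta_1)\ge\theta_1(1+\zeta)\ge\eta.$$
So the first category survives Step 3, and the statements on $\theta^+$ follow. ∎

**Lemma 2.** *Let $f$ be linear, and fix a dimension. Let $Z$ be the contribution of the other dimensions to $f(x)-f(x')$, and let $\varphi(y)=\mathbb E\,\mathrm{sgn}(Z+y)$. Then $\varphi$ is odd and nondecreasing, $\varphi(y)=\Pr(-y<Z\le y)$ for $y>0$, and*
$$\mathbb Ev_k=2\theta_k\sum_l\theta_l\,\varphi(a_l-a_k).$$
*In particular, $\mathbb Ev_1\ge0$.*

*Proof.* The properties of $\varphi$ hold because $Z$ is symmetric. Exchanging $x$ and $x'$ shows that ties contribute zero to $\mathbb Ev_k$ and that $\mathbb Ev_k=2\,\mathbb E[x_{d,k}\,\mathrm{sgn}(f(x)-f(x'))]$. Conditioning on $x_d$ and $x'_d$ gives the formula. ∎

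The next lemma is the purpose of the link. Up to the small term $\nu$, the coordinate of the optimal category is a submartingale. It is bounded from above, and the value it takes at probability $1/(4K)$ is exponentially far below.

**Lemma 3.** *Consider $g_\beta$-ccGA under (A) on a linear function. Let $\tau$ be the first $t$ with $\min_d\theta^{(t)}_{d,1}<1/(4K)$. Then $\Pr(\tau\le M^2)\le1/M$.*

*Proof.* The process $Y_d=g_\beta(1)-g_\beta(\theta_{d,1})$ is nonnegative and starts at $\ln K$. By (1) and Lemmas 1 and 2, its drift before $\tau$ is at most $4\varepsilon\eta$. Its expectation at time $\min\{\tau,\lfloor M^2\rfloor\}$ is therefore at most $\ln K+4\varepsilon\eta M^2\le M^2$.

If $\theta_{d,1}<1/(4K)$, then $Y_d\ge(e^{\beta/2}-1)/\beta\ge e^{\beta/4}\ge M^4$. Markov's inequality and a union bound give $\Pr(\tau\le M^2)\le D/M^2\le1/M$. ∎

## 4 Runtime Analysis on KVal

### 4.1 Upper Tail Bound of the Runtime on KVal

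#### 4.1.1 Main Result and Outline of the Proof

**Theorem 1.** *There is an absolute constant $c_1\ge500$ with the following property. If $\beta\ge16\ln(DK/\eta)$ and $\eta^{-1}\ge c_1K\beta$, then $g_\beta$-ccGA on KVal satisfies*
$$\Pr\left(T_{\rm Hit}\le\frac{13D\ln K}{\eta}\right)\ge1-\frac{4\eta}{DK}.$$

Both conditions hold for $\beta=c\ln(DK)$ and $\eta^{-1}=c_1K\beta$ if $c$ is a sufficiently large constant. The runtime is then $O(DK\ln K\ln(DK))$.

We use the logarithmic potential of Hamano et al., restricted to a prefix of the dimensions:
$$X_d=-\sum_{j\le d}\ln\theta_{j,1},\qquad X_0=0.$$
The restriction is needed because the second-order terms of all $D$ dimensions together could outweigh the selection signal. We extend the prefix whenever $X_d$ reaches $1$, and we show that $X_d$ stays at most $2$ afterwards.

#### 4.1.2 Details of the Proofs

**Lemma 4.** *Assume the conditions of Theorem 1 with $c_1$ sufficiently large. If $t<\tau$ and $X_{d-1}\le2$, then $\mathbb Ee^{\beta\Delta X_d}\le2$. If in addition $X_d\ge1$, then $\mathbb Ee^{\beta\Delta X_d}\le1-\beta\eta/2$.*

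*Proof.* Lemma 1 gives $\Delta X_d\le U:=\sum_{j\le d}(-\zeta_j+\zeta_j^2)$. On KVal, the first dimension in which the samples differ decides the comparison. As in Hamano et al. (2024, proof of Lemma 5), this yields
$$\frac{\mathbb Ev_{j,1}}{\theta_{j,1}}=2(1-\theta_{j,1})\prod_{i<j}\sum_k\theta_{i,k}^2\ \ge\ (1-\theta_{j,1}^2)\prod_{i<j}\theta_{i,1}^2.$$
The sum of the right-hand side over $j\le d$ telescopes to $1-e^{-2X_d}$. Also, $\sum_{j\le d}(1-\theta_{j,1})\le X_{d-1}+1\le3$. Hence Lemma 1 shows
$$\mathbb EU\le-\eta(1-e^{-2X_d})+27\varepsilon\eta.$$

For $j<d$ we have $\theta_{j,1}\ge e^{-2}$, so $|\zeta_j|\le8\eta I_j$. With $H=\sum_{j<d}I_j$, it follows that
$$|U|\le2\omega_d+16\eta H,\qquad\beta|U|\le1+H.$$
The variable $H$ is a sum of independent indicators and has mean at most $4$. Thus $\mathbb E[(1+H^2)e^H]$ is bounded by an absolute constant. The variable $\omega_d$ depends only on $x_d$ and $x'_d$, so it is independent of $H$. Using $\mathbb E\omega_d^2\le17K\eta^2$, we obtain $\mathbb E[U^2e^{\beta|U|}]\le CK\eta^2$ for an absolute constant $C$.

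The inequality $e^y\le1+y+y^2e^{|y|}/2$ now gives
$$\mathbb Ee^{\beta U}\le1-\beta\eta\left(1-e^{-2X_d}-(27+C/4)\varepsilon\right).$$
Since $\varepsilon\le2/c_1$, we can choose $c_1$ so that $(27+C/4)\varepsilon\le1/3$. Both claims follow. ∎

*Proof of Theorem 1.* Let $\sigma_d$ be the first $t$ with $X_d^{(t)}\le1$, so that $0=\sigma_0\le\dots\le\sigma_D$. Let $\tau'$ be the minimum of $\tau$ and the first $t$ such that $X_d^{(t)}>2$ for some $d$ with $\sigma_d\le t$.

First, we bound the probability that $\tau'$ is small. For $\sigma_d\le t<\tau'$, Lemma 4 shows that the drift of $e^{\beta X_d}$ is at most $e^\beta$. Its value at $\sigma_d$ is also at most $e^\beta$. By Markov's inequality for the stopped process, it exceeds $e^{2\beta}$ between $\sigma_d$ and $\min\{\tau',M^2\}$ with probability at most $(M^2+1)e^{-\beta}$. With Lemma 3, we get
$$\Pr(\tau'\le M^2)\le1/M+D(M^2+1)e^{-\beta}\le2/M.$$

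Next, we bound $\sigma_D$. For $t<\min\{\tau',\sigma_D\}$, let $d(t)$ be the smallest $d$ with $\sigma_d>t$, and put
$$W^{(t)}=\exp\left(\beta X^{(t)}_{d(t)}+\beta(D-d(t))\ln(4K)\right)\ge1.$$
For all other $t$, put $W^{(t)}=0$. Before $\tau$, the quantity $X_d+(D-d)\ln(4K)$ is nonincreasing in $d$, so advancing $d(t)$ cannot increase $W$. Moreover, $X_{d(t)}>1$ and $X_{d(t)-1}\le2$. Lemma 4 thus gives $\mathbb EW^{(t+1)}\le(1-\beta\eta/2)W^{(t)}$. Since $W^{(0)}\le(4K)^{\beta D}$, the choice $n=\lceil4D\ln(4K)/\eta\rceil$ yields
$$\Pr(n<\min\{\tau',\sigma_D\})\le(4K)^{-\beta D}\le1/M.$$

Finally, each iteration with $\sigma_D\le t<\tau'$ samples $x^*$ with probability at least $e^{-2}$. The probability that the $\lceil1/\eta\rceil$ iterations starting from $n$ are all of this kind and all miss $x^*$ is at most $\exp(-e^{-2}/\eta)\le1/M$. Since $n+\lceil1/\eta\rceil\le13D\ln K/\eta\le M^2$, adding the three failure probabilities proves the theorem. ∎

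### 4.2 Lower Tail Bound of the Runtime on KVal

#### 4.2.1 Main Result and Outline of the Proof

An algorithm is *ranking-based* if it uses only the order of the objective values of its samples. Doerr and Winzen (2014) showed that such algorithms need linearly many samples on the BinVal class. We extend their observation by showing that a sample on KVal excludes only a constant number of categories.

**Theorem 2.** *Consider a ranking-based algorithm that is invariant under permutations of the categories in each dimension. On KVal, the probability that $x^*$ is among its first $n\le D(K-1)/12$ samples is at most $e^{-D/8}$.*

This covers $g$-ccGA for every link and every learning rate. It also covers larger sample sizes, symmetric borders and stored histories.

#### 4.2.2 Details of the Proofs

*Proof of Theorem 2.* We identify $x_d$ with its category. By invariance, we may relabel the categories by independent uniform permutations $\pi_d$. Samples are then ranked by the lexicographic order of $(\pi_d(x_d))_d$, and the optimum has all these values equal to $1$. We reveal the permutations gradually. For any two distinct samples, we keep both values at their first differing dimension revealed, which determines the ranking.

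Let $x$ be a new sample, distinct from the earlier ones. Choose an earlier sample $y$ with the longest common prefix with $x$, and let $d$ be their first differing dimension. Reveal $\pi_d(x_d)$ and $\pi_d(y_d)$. This suffices for every other earlier sample $z$.

- If $z$ differs from $y$ before $d$, then comparing $x$ with $z$ uses the same values as comparing $y$ with $z$.
- Otherwise, $z_d\ne x_d$ by the choice of $y$. Either $z_d=y_d$, or $z$ and $y$ first differ at $d$. In both cases $\pi_d(z_d)$ is revealed.

For every sample, we also reveal $\pi_1(x_1),\pi_2(x_2),\dots$ until a value other than $1$ appears. Call a newly revealed value other than $1$ a *miss*. Each sample causes at most three misses. After $n$ samples, reveal the remaining values in any order.

Let $Q_d$ be the number of misses in dimension $d$ before the value $1$ is revealed there. If $x^*$ is among the first $n$ samples, then $\sum_dQ_d\le3n\le D(K-1)/4$. After $i$ misses and no success in a dimension, the next value revealed there is $1$ with probability $1/(K-i)$, whatever the history. Hence the $Q_d$ are independent and uniform on $\{0,\dots,K-1\}$. Hoeffding's inequality gives the bound $e^{-D/8}$. ∎

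### 4.3 Discussion

Theorem 1 has the same form $O(D\ln K/\eta)$ as Theorem 7 of Hamano et al. The gain lies in the admissible learning rate. In the new coordinates, protecting a waiting dimension for a polynomial time costs only a logarithmic factor. By Theorem 2, the remaining room for improvement is at most a factor $O(\ln K\ln(DK))$.

## 5 Runtime Analysis on Linear Functions

### 5.1 Upper Tail Bound of the Runtime on Linear Functions

#### 5.1.1 Main Result and Outline of the Proof

For $j\in\mathbb Z$, let $n_j$ be the number of dimensions that have a gap in $(2^{j-1},2^j]$. Put $n_{\max}=\max_jn_j$ and $S=\sum_j\sqrt{n_j}$.

**Theorem 3.** *Let $f$ be linear with a unique optimum. If $\beta\ge16\ln(DK/\eta)$ and $\eta^{-1}\ge500K\beta\sqrt{n_{\max}}$, then $g_\beta$-ccGA satisfies*
$$\Pr\left(T_{\rm Hit}\le\frac{98\,S\ln(DK/\eta)}{\eta}\right)\ge1-\frac{2\eta}{DK}.$$

We always have $n_{\max}\le D$ and $S\le D(K-1)$. So the single setting $\beta=c\ln(DK)$, $\eta^{-1}=500K\beta\sqrt D$, with $c$ sufficiently large, gives $O(D^{3/2}K^2\ln^2(DK))$ for all such $f$. On COM we have $S=\sqrt D$. There, both the condition and the bound agree with Theorem 5 of Hamano et al. up to constants.

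The proof removes the categories one scale at a time, starting from the largest gaps. Krejca and Witt (2026) use a similar sequence of phases for the sum of the category indices. Our potential extends the potential $(1-\theta_{d,1})/\theta_{d,1}$ that Hamano et al. use on COM. The estimate of $\varphi$ follows an argument of Adak and Witt (2025).

#### 5.1.2 Details of the Proofs

For $j$ with $n_j\ge1$, let $V_j=\sum_{i\le j}4^{i-j}n_i$, so that $1\le V_j\le4n_{\max}/3$. Let $B_d$ be the set of categories of dimension $d$ with a gap in $(2^{j-1},2^j]$, and put
$$R=\sum_d\frac1{\theta_{d,1}}\sum_{k\in B_d}\theta_{d,k}.$$

**Lemma 5.** *Assume the conditions of Theorem 3. If $t<\tau$ and no active category has a gap above $2^j$, then $\mathbb E\Delta R\le-\eta R/(16\sqrt{V_j})$.*

*Proof.* Fix a dimension and put $y=2^{j-2}$. We first show
$$\varphi(y)\ge1/(16\sqrt{V_j}).\tag{3}$$
Write $Z=Y-Y'$, where $Y$ and $Y'$ are the contributions of the other dimensions to the two objective values. Each dimension contributes a variance of at most a quarter of the square of its largest active gap. Hence $\mathrm{Var}\,Y\le4^{j-1}V_j$. By Chebyshev's inequality, $Y$ lies with probability at least $3/4$ in an open interval of length $8y\sqrt{V_j}$. Cover it by at most $9\sqrt{V_j}$ disjoint half-open intervals of length $y$. By the Cauchy–Schwarz inequality, $Y$ and $Y'$ fall into the same one with probability at least $(3/4)^2/(9\sqrt{V_j})$. This proves (3).

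Let $\theta_B$ and $v_B$ denote sums over $B=B_d$. Lemma 2 gives
$$\theta_B\frac{\mathbb Ev_1}{\theta_1}-\mathbb Ev_B=2\sum_{k\in B}\sum_l\theta_k\theta_l\bigl(\varphi(a_l)+\varphi(a_k-a_l)\bigr)\ge2\theta_B\,\varphi(y).\tag{4}$$
Indeed, over the pairs $k,l\in B$ the terms $\varphi(a_k-a_l)$ cancel, and $a_l\ge y$. For an active $l\notin B$, both arguments are nonnegative and sum to $a_k>2y$, so one of them is at least $y$.

Let $A=\sum_{k\in B}|v_k|$, so that $\mathbb EA\le2\theta_B$. We have $1/(1+\zeta)\le1-\zeta+2\zeta^2$ and $|{-\zeta}+2\zeta^2|\le\varepsilon/4$. Lemma 1 therefore gives
$$\theta_1\frac{\theta_B^+}{\theta_1^+}\le(\theta_B+\eta v_B+\varepsilon\eta A)(1-\zeta+2\zeta^2)\le\theta_B(1-\zeta+2\zeta^2)+\eta v_B+\tfrac32\varepsilon\eta A.$$
Taking expectations and using Lemma 1, (3) and (4), we obtain
$$\mathbb E\frac{\theta_B^+}{\theta_1^+}\le\frac{\theta_B}{\theta_1}\left(1-\frac{\eta}{8\sqrt{V_j}}+13\varepsilon\eta\right).$$
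The assumption $\varepsilon\le1/(250\sqrt{n_{\max}})$ implies $13\varepsilon\le1/(16\sqrt{V_j})$. Summing over the dimensions proves the claim. ∎

*Proof of Theorem 3.* Take the indices $j$ with $n_j\ge1$ in decreasing order, and give each a phase of $\lceil48\sqrt{V_j}\ln M/\eta\rceil$ iterations. Since
$$\sum_j\sqrt{V_j}\le\sum_j\sum_{i\le j}2^{i-j}\sqrt{n_i}\le2S,$$
the total length is at most $98S\ln M/\eta\le M^2$.

A phase *succeeds* if its potential $R$ is zero at its end. Removed categories never return, so Lemma 5 applies before $\tau$ if all earlier phases succeeded. Before $\tau$ we have $R\le4DK$, and $R>0$ implies $R\ge\eta$. By Lemma 5 and Markov's inequality, the probability that a given phase ends before $\tau$ and is the first to fail is at most $4DKM^{-3}/\eta=4/M^2$.

There are at most $DK\le M/4$ phases. By Lemma 3, all of them succeed with probability at least $1-2/M$. In that case, the next sample is $x^*$. ∎

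### 5.2 Lower Tail Bound of the Runtime on Linear Functions

#### 5.2.1 Main Result and Outline of the Proof

Let $K=2$ and $D=2m$, and define
$$f_{\rm mix}(x)=2^m\sum_{d\le m}x_{d,1}+\sum_{d>m}2^{D-d}x_{d,1}.$$
This is OneMax on the $m$ *heavy* dimensions, with ties broken by BinVal on the $m$ *light* dimensions.

**Theorem 4.** *There are absolute constants $c_2,c_3>0$ with the following property. Let $K=2$, let $D$ be even, and let $2\le L\le D^{1/3}$. For every link $g$ of curvature at most $L$ and every $\eta\le1/(500L)$, the $g$-ccGA on $f_{\rm mix}$ satisfies*
$$\Pr\left(T_{\rm Hit}\ge c_2(D/L)^{3/2}\right)\ge1-c_3L/D.$$

The link need not be concave. The condition on $\eta L$ keeps each step close to its first-order approximation, as (A) does in our upper bounds.

If the learning rate is small, the light dimensions are slow, because they share one unit of selection signal per iteration. If it is large, we follow the heavy dimensions through two phases. While the sampling variance is large, selection is too weak to move most of them toward one. Once it is small, many of them are close to zero, where genetic drift prevents their recovery.

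#### 5.2.2 Details of the Proofs

Write $p_d=\theta_{d,1}$, $q_d=p_d(1-p_d)$ and $v_d=v_{d,1}$. Define
$$u(p)=\frac12+\frac{g(p)-g(1-p)}{2(g(1)-g(0))}.$$
Then $u(0)=0$, $u(1-p)=1-u(p)$, and $\ln u'$ is $L$-Lipschitz. For $p\in[0,1]$ we have $1=\int_0^1u'\ge u'(p)(1-e^{-L})/L$. It follows that $u'\le2L$ on $[-\eta,1+\eta]$.

For $0<p_d<1$, subtracting the two equations (1) gives
$$u(\tilde p_d)=u(p_d)+\eta u'(p_d)v_d.\tag{5}$$
As in (2), a nonzero step satisfies $\eta/2\le|\tilde p_d-p_d|\le2\eta$. Let $y_d=p_d$ until Step 3 rounds $p_d$ to $0$ or $1$. From then on, let $y_d$ keep the value $\tilde p_d$ that was rounded. We always have $|y_d-p_d|\le\eta$.

**Lemma 6.** *Suppose $\Delta\Psi=\sum_d\Delta_d$, where $\Delta_d$ equals $\Delta_d^+$, $0$ or $\Delta_d^-$ for $v_d=1,0,-1$, and the $\Delta_d^\pm$ are determined by the past. Then*
$$\mathrm{Var}\,\Delta\Psi\le4\sum_dq_d\max\{|\Delta_d^+|,|\Delta_d^-|\}^2.$$
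*Moreover, $\mathbb E[v_dv_i]=0$ for $d\ne i$.*

*Proof.* The sign of the comparison cancels in $v_dv_i$, which gives the second claim. The variables $|v_d|$ are independent with means $2q_d$. Write $\Delta_d=b_dv_d+e_d|v_d|$. Then
$$\mathrm{Var}\,\Delta\Psi\le2\,\mathbb E\Bigl(\sum_db_dv_d\Bigr)^2+2\,\mathrm{Var}\sum_de_d|v_d|\le4\sum_dq_d(b_d^2+e_d^2).$$
Finally, $b_d^2+e_d^2$ is the mean of $(\Delta_d^+)^2$ and $(\Delta_d^-)^2$. ∎

**Lemma 7.** *Let $V=\sum_{d\le m}q_d>0$. Each heavy dimension satisfies $\Pr(v_d=\pm1)=q_d(1\pm s_d)$ with $0\le s_d\le2/\sqrt V$.*

*Proof.* By Lemma 2, the formula holds with $s_d=\varphi(2^m)\le\Pr(|Z'|\le1)$, where $Z'=\sum_{i\le m,\,i\ne d}(x_{i,1}-x'_{i,1})$. We may assume $V\ge1$. By Fourier inversion, every atom of $Z'$ has probability at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}\prod_{i\le m,\,i\ne d}\bigl(1-4q_i\sin^2(w/2)\bigr)\,dw\le\frac1{2\pi}\int_{\mathbb R}e^{-4(V-1/4)w^2/\pi^2}dw=\frac{\sqrt\pi}{4\sqrt{V-1/4}}.$$
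Three times this is at most $2/\sqrt V$. ∎

*Proof of Theorem 4.* By enlarging $c_3$, we may assume that $D$ is large. Let $c_0>0$ be a sufficiently small absolute constant, and put $n_0=(c_0/10)(m/L)^{3/2}$. We show that, with probability $1-O(L/m)$,
$$P_{\theta^{(t)}}(x^*)\le e^{-0.03m/L}\qquad\text{for all }t\le n_0.\tag{6}$$
This suffices. Indeed, the probability of sampling $x^*$ by time $n_0$ and before the inequality in (6) first fails is at most $2(n_0+1)e^{-0.03m/L}=O(1/D)$. We will use $P_\theta(x^*)\le\exp(-\sum_d(1-p_d))$.

**Case 1: $\eta^{-1}\ge c_0\sqrt{m/L}$.** Let $\Psi=\sum_{d>m}u(y_d)$, which starts at $m/2$. For a light dimension $d$, Lemma 2 shows that $\mathbb Ev_d$ is the probability that the heavy parts tie and $d$ is the first light dimension in which the samples differ. These events are disjoint, so by (5) the drift of $\Psi$ is at most $2L\eta$. Over $n_0\le m/(10L\eta)$ iterations, the drifts sum to at most $0.2m$.

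Each $u(y_d)+1$ is a submartingale with values in $[0,3]$, so its squared increments have an expected sum of at most $9$. By (5) and the second claim of Lemma 6, the martingale part of $\Psi$ has variance at most $9m$. Kolmogorov's inequality shows that $\Psi<0.9m$ for all $t\le n_0$ with probability $1-O(1/m)$. Since $1-u(y_d)\le2L(1-p_d)+2L\eta$, this implies $\sum_d(1-p_d)\ge0.03m/L$, and (6) follows.

**Case 2: $\eta^{-1}<c_0\sqrt{m/L}$.** We consider only heavy dimensions. Let $\sigma$ be the first time at which $V<(256/\eta)^2$.

*First phase.* Let
$$h(y)=\frac23\int_0^y(2-w)u'(w)\,dw,\qquad\Psi=\sum_{d\le m}h(y_d).$$
The symmetry of $u'$ gives $h(1)=1$. Also, $h(1/2)\le2/3$, and $0<h'\le3L$ on $[-\eta,1+\eta]$.

Put $\delta_d=\eta u'(p_d)$. An upward step has length at least $\eta/2$, and $u'\ge u'(p_d)/2$ along it. By (5), the increments of $h(y_d)$ therefore satisfy
$$\Delta_d^+\le\tfrac23\delta_d(2-p_d-\eta/16),\qquad\Delta_d^-\le-\tfrac23\delta_d(2-p_d),\qquad|\Delta_d^\pm|\le2\delta_d.$$
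Before $\sigma$, Lemma 7 gives $s_d\le\eta/128$. With Lemma 6, we obtain
$$\mathbb E\Delta\Psi\le\frac23\sum_dq_d\delta_d\left(4s_d-\frac\eta{16}\right)\le-\frac\eta{48}\sum_dq_d\delta_d,\qquad\mathrm{Var}\,\Delta\Psi\le32L\eta\sum_dq_d\delta_d.$$
Apply Theorem A with $\alpha=1/(1536L)$. With probability $1-O(L/m)$, we have $\Psi<0.9m$ for all $t\le\sigma$. Since $1-h(y_d)\le\min\{1,3L(1-p_d)\}+3L\eta$, this implies
$$\sum_{d\le m}\min\{1,3L(1-p_d)\}\ge0.09m\qquad\text{for all }t\le\sigma.\tag{7}$$
In particular, the inequality in (6) holds up to time $\sigma$.

*Second phase.* Suppose that $\sigma<\infty$ and (7) holds. Put $\kappa=2^{17}c_0^2$. At time $\sigma$,
$$\sum_{d\le m}\min\{p_d,1-p_d\}\le2V\le\kappa m/L.$$
Let $J$ be the set of heavy dimensions with $p_d\le1/2$ at that time. The others contribute at most $3\kappa m$ to (7). For small $c_0$, we thus have $|J|\ge0.08m$.

Let $G(p)=\min\{1,\sqrt{u(p)/u(1/L)}\}$ and $\rho(p)=\eta u'(p)/u(p)$. On $[0,1/L]$, the derivative $u'$ varies by a factor of at most $e$. So for $\eta\le p\le1/L$,
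$$\tfrac12\sqrt{Lp}\le G(p)\le2\sqrt{Lp},\qquad\frac{\eta}{ep}\le\rho(p)\le\frac{e\eta}{p},\qquad\rho(p)\le2.\tag{8}$$
The last bound uses $u(p)\ge\eta u'(p)e^{-L\eta}$. The upper bound on $G$ holds on all of $[0,1]$.

By the Cauchy–Schwarz inequality, $\Gamma=\sum_{d\in J}G(p_d)$ is at most $2\sqrt\kappa\,m\le0.01m$ at time $\sigma$. We stop when $\Gamma\ge0.04m$ or when some $p_d$ is zero. Before stopping, at least $0.04m$ members of $J$ satisfy $\eta\le p_d<1/L$. We call them *low*.

For $0\le\rho\le2$, we have $\sqrt{1+\rho}\le1+\rho/2-\rho^2/18$ and $\sqrt{\max\{0,1-\rho\}}\le1-\rho/2$. Rounding can only decrease $G$ for a low member. By (5) and (8), its drift is at most
$$q_d\,G(p_d)\left(s_d\rho(p_d)-\frac{\rho(p_d)^2}{18}\right)\le6\eta s_d\sqrt{Lp_d}-\frac{\eta^2L}{600}.$$
The other members of $J$ have $G=1$, so their drift is nonpositive. Low members satisfy $p_d\le2q_d$, so Lemma 7 gives $\sum_{\rm low}s_d\sqrt{p_d}\le(2/\sqrt V)\sqrt{2mV}\le3\sqrt m$. For small $c_0$, the assumption of Case 2 now yields
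$$\mathbb E\Delta\Gamma\le18\eta\sqrt{Lm}-\frac{\eta^2Lm}{15000}\le-\frac{\eta^2Lm}{30000}.$$

The value $G(p_d)$ can change only if $p_d\le1/L+2\eta$, and there $\rho(p_d)\le3\eta/p_d$. Its change is thus at most $3G(p_d)\eta/p_d$ in absolute value. This also covers rounding to zero, which requires $p_d\le3\eta$. Lemma 6 gives $\mathrm{Var}\,\Delta\Gamma\le144\eta^2Lm$.

By Theorem A with an absolute constant $\alpha$, the probability of stopping with $\Gamma\ge0.04m$ is $O(1/m)$. Otherwise, at every time after $\sigma$, either some $p_d$ is zero or at least $0.04m$ dimensions have $p_d<1/2$. In both situations the inequality in (6) holds. ∎

### 5.3 Discussion

For $K=2$, our link has curvature $O(\ln D)$. Consider all links with this order of curvature, with learning rates as in Theorem 4. Theorems 3 and 4 place their best worst-case runtime on linear functions between $\Omega((D/\ln D)^{3/2})$ and $O(D^{3/2}\ln^2D)$. The upper bound uses one setting for all functions, whereas the lower bound allows tuning for $f_{\rm mix}$.

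In the original coordinates, BinVal needs a much smaller learning rate than OneMax. Our link reverses this order. Theorem 1 allows $\eta^{-1}=\Theta(\ln D)$ on BinVal. Case 2 above also applies without the light dimensions. It shows that, in the range $\eta\le1/(500L)$, a polynomial runtime on OneMax requires $\eta^{-1}=\Omega(\sqrt{D/\ln D})$.

## 6 Conclusion

We showed that the quadratic dependence on $D$ in the runtime of ccGA on KVal is not inherent in the two-sample natural gradient. In suitable coordinates, the runtime is within logarithmic factors of the lower bound $\Omega(DK)$ for symmetric ranking-based algorithms. The same coordinates give the exponent $3/2$ in $D$ on all linear functions with a unique optimum.

Our upper bounds concern the reparametrized algorithm and do not change the known bounds for the identity link. Theorem 4 is limited to $K=2$ and to small $\eta L$. The worst-case dependence on $K$ remains open, as does the power of parametrizations that couple different dimensions. We have not optimized the constants or evaluated the algorithm numerically.

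## A Existing Theorems

**Theorem A** (Dubins and Savage, 1965). *Let $(\Psi^{(t)})$ be an adapted process whose increments have finite conditional means $\mu_t$ and conditional variances $w_t$. For all $\alpha,b>0$,*
$$\Pr\Bigl(\exists n:\ \Psi^{(n)}-\Psi^{(0)}\ge b+\sum_{t<n}(\mu_t+\alpha w_t)\Bigr)\le\frac1{1+\alpha b}.$$

In particular, suppose that $\mu_t\le-\alpha w_t$ before a stopping time. Then the process rises by $b$ up to that time with probability at most $1/(\alpha b)$.
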